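# Exact Permutation Tests of Granger Causality under Feedback, and the Longest Testable History

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate that is not Granger causal may still have memory and may react to the response, so shuffling it does not reproduce the null distribution. This paper constructs a permutation test whose size is exactly the nominal level under arbitrary feedback. At each time, an out-of-sample forecast is compared with rearrangements of the future of the response that preserve a sufficient statistic. The construction allows any learner. It covers discrete responses with unrestricted Markov dynamics and Gaussian autoregressions on linear or neural network features. For discrete data, every exact test has this form. With a consistent score, learned at any rate, the test attains the local Neyman–Pearson bound.

The cost of conditioning on $\gamma$ lags of a discrete response is also determined. Let $H_1$ and $H_2$ be its Shannon and collision entropy rates. The cost vanishes asymptotically below $\gamma=\log T/H_1$ and is an explicit power of $T$ up to $\gamma=2\log T/H_2$. Beyond that point, no valid test has power.

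## 1 Introduction

A series $X_t$ is Granger causal for a response $Y_t$ when its past carries information about $Y_t$ that the past of the response does not (Granger, 1969, 1980). In practice the past of the response is truncated to a *context* $W_t=(Y_{t-\gamma},\ldots,Y_{t-1})$, $\gamma\ge1$, whose effect is described by a family $\mathcal K$ of transition kernels. Let $\mathcal F_t$ contain everything observed up to time $t$, including a presample at times $t\le0$.

**Definition 1.** The hypothesis $\mathcal H_0$ of Granger non-causality holds if some $K\in\mathcal K$ satisfies
$$Y_t\mid\mathcal F_{t-1}\sim K(\cdot\mid W_t),\qquad t=1,\ldots,T.$$
A test is *valid* if its rejection probability is at most $\alpha$ under every such law. It is *exact* if this probability always equals $\alpha$.

The definition does not restrict $X$, which may be nonstationary and may depend in any way on the past of both series and on the current response.

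Gade and Rodu (2023) propose to test nonlinear Granger causality by comparing the out-of-sample error of a flexible learner with its errors on permuted data. They name the choice of $\gamma$ as an open problem. Their proposal raises two questions, which this paper answers: whether a permutation test of Definition 1 can be exact, and how long the history may be.

* An exact test exists at every sample size and for every learner (Theorem 1).
* For discrete data, all exact tests have this out-of-sample form (Theorem 2).
* Exactness costs no local power (Theorem 3).
* For long histories, the effective sample size is the number of repeated contexts. A version of the test attains this limit up to logarithms, and no valid test exceeds it (Theorems 4 and 5).

### 1.1 Permutation under Feedback

Gade and Rodu permute the rows of the covariate. Their null theory treats the original and permuted errors as independent draws from one law, which non-causality does not imply. If $X_t=Y_t$ and $Y$ is Markov, then $\mathcal H_0$ holds, but the original alignment is distinguishable from a shuffled one. Permuting the whole response also fails. A later covariate may record an earlier response, and after shuffling it may appear to predict that response.

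One symmetry survives. Under $\mathcal H_0$, the covariate observed so far says nothing new about the order of the responses still to come. The test below uses this symmetry afresh at each time.

### 1.2 Earlier Tests

Recent nonlinear tests regress out the history and calibrate asymptotically (Wieck-Sosa et al., 2025; Shi and Shah, 2026; Tian et al., 2026). They allow nonparametric continuous dynamics, which this paper does not, but their level depends on weak dependence and on estimation rates. Kontoyiannis and Skoularidou (2016) give a chi-square limit for discrete chains of fixed order. The permutation tests of Ai and Niu (2026) have a finite-sample guarantee when the covariate is independent of all other variables.

Finite-sample guarantees under feedback usually maximize over nuisance parameters (Campbell and Dufour, 1997; Dufour and Jouini, 2006) or bound a likelihood ratio (Wasserman et al., 2020), and are conservative. The conditional tests of Jansson and Moreira (2006) require a Gaussian autoregression for the covariate. Shuffles that preserve transition counts give exact tests of fit and of independence (Besag and Mondal, 2013; Pethel and Hahs, 2014), but independence excludes feedback. I know of no earlier test that is both exact and efficient under Definition 1 with unknown response dynamics.

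Several ingredients are classical.

* The conditional independence behind Theorem 1 is the Granger–Sims equivalence (Sims, 1972; Chamberlain, 1982). Sequential conditioning on a sufficient statistic is due to O'Reilly and Quesenberry (1973).
* For independent responses, the statistic reduces to the skill score for card guessing with feedback (Diaconis and Graham, 1981). It also resembles the forward deviations of Arellano and Bover (1995).
* Theorem 2 parallels the characterization of feedback-robust panel moments by Bonhomme et al. (2025). Completeness of first-order transition counts goes back to Denny and Wright (1978).
* The scale $2\log T/H_2$ is that of the longest repeated word (Arratia and Waterman, 1985) and of shotgun assembly (Motahari et al., 2013).
* The lower bound hides information in the conditioning variable, as do Shah and Peters (2020). Repeated conditioning values also govern independent-data testing (Canonne et al., 2018).

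## 2 Methodology

Additional series $Z_t$ are appended to the response, so that $\mathcal H_0$ says that $X$ causes neither $Y$ nor $Z$. Section 3.4 treats a discrete $Z$ that $X$ may influence.

### 2.1 Structure

Let $S$ be a sufficient statistic that includes $W_1$. The law of $(Y_1,\ldots,Y_T)$ given $S$ is then the same for every $K\in\mathcal K$. Two families are studied.

**Model D.** The response takes values in a finite alphabet $\mathcal A$, and $\mathcal K$ contains all kernels. The statistic $S$ consists of $W_1$ and the counts $N(s,y)=\#\{t:W_t=s,\,Y_t=y\}$.

**Model G.** The response lies in $\mathbb R^d$ and $K(\cdot\mid w)=\mathcal N(\Gamma\Psi(w),\Sigma)$, with $\Gamma$ and $\Sigma\succ0$ unknown. The feature map $\Psi$ is known and continuously differentiable. The statistic $S$ consists of $W_1$ and $\sum_tf(W_t,Y_t)$, where
$$f(w,y)=\big(\Psi(w)\Psi(w)',\ \Psi(w)y',\ yy'\big).$$

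Model G includes the linear vector autoregression with arbitrary roots. It also includes a regression on random $\tanh$ features with Gaussian errors, as used by Gade and Rodu.

**Definition 2.** The *forward permutation law* $Q_t$ is the law of $Y_t$ given $(S,Y_1,\ldots,Y_{t-1})$ under any $K\in\mathcal K$.

In Model D, rearrange $Y_t,\ldots,Y_T$ uniformly at random among the sequences that preserve the counts. Then $Q_t$ is the law of the first symbol. Whittle's (1955) determinant formula counts these sequences, so $Q_t$ is computable in polynomial time.

### 2.2 Measuring Granger Causal Influence

Write $\mathcal G_t=\mathcal F_t\vee\sigma(S)$. A *score* is a $\mathcal G_{t-1}$-measurable function $y\mapsto h_t(y)$ with $Q_th_t^2<\infty$. One example is the reduction in squared error at $y$ when a forecast trained on the past is allowed to use $X$. The statistic compares the realized score with its permutation average:
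$$d_t=h_t(Y_t)-Q_th_t,\qquad D=\sum_{t=1}^Td_t .$$
Three decision rules are used.

**Exact rule.** By Skorokhod's theorem, a centered law with finite variance is the law of Brownian motion at a possibly randomized stopping time $\tau$. Here $\mathbb E\tau$ equals the variance, and $\mathbb E\tau^2$ is at most a universal multiple of the fourth moment (Hall and Heyde, 1980, Theorem A.1).

Apply this to the law of $h_t(y)-Q_th_t$ under $y\sim Q_t$, and draw the stopped path conditionally on ending at the observed $d_t$. Join the $T$ paths, continue with an independent Brownian motion, and call the result $B$. Reject when $U=B(T)/\sqrt T$ exceeds $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Nonrandomized rule.** In Model D, let the scores lie in $[0,1]$, and let $r$ be $T$ minus the number of distinct contexts among $W_1,\ldots,W_T$. Reject when
$$D>\sqrt{r\log(1/\alpha)/2}. \tag{1}$$

**Thinned rule.** In Model D, fix a spacing $\ell$ and put $n=\lfloor T/\ell\rfloor-1$. Form states $s_j=W_{j\ell}$ and outputs $o_j=(Y_{j\ell},s_{j+1})$. Apply (1) to $o_1,\ldots,o_n$, with states in place of contexts and $h_{j\ell}$ evaluated at the first component of the output. The rearrangements now preserve the counts of state–output pairs.

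## 3 Theory

### 3.1 Under the Null Hypothesis

The first result needs no stationarity, no mixing and no accuracy of the learner.

**Theorem 1.** *Under $\mathcal H_0$, the law of $Y_t$ given $\mathcal G_{t-1}$ is $Q_t$. For every $T$ and all scores, $U\sim\mathcal N(0,1)$, so the exact rule has size $\alpha$. The nonrandomized and thinned rules are valid.*

The converse shows that the forward structure is forced. A test is identified with its rejection probability $\varphi$ given the data.

**Theorem 2.** *In Model D with a finite-valued covariate, a test $\varphi$ is exact if and only if $\varphi=\alpha+\sum_{t=1}^T\{h_t(Y_t)-Q_th_t\}$ for some scores $h_t$.*

### 3.2 Under the Alternative Hypothesis

Local power is computed around a law $P$ that satisfies three conditions.

**Condition 1.** Under $P$, the pair $(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic. At all times it satisfies $\mathcal H_0$ with a kernel $K_0$ of order $\gamma_0$. Either Model G holds with $\gamma=\gamma_0$, or Model D holds with
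$$\gamma_0\le\gamma\le(1-\varepsilon)\log T/H_1,$$
where $\varepsilon>0$ is fixed and $H_1>0$ is the entropy rate of $Y$.

**Condition 2.** There is a target score $h_t^*(y)=g_t'\psi(Y_{t-\gamma_0},\ldots,Y_{t-1},y)$, where the vector $g_t$ is a fixed function of the past of both series. The value $\psi_t$ of $\psi$ at $y=Y_t$ is square integrable with mean zero given the past. Moreover,
$$\mathbb E[g_t\mid Y_{<t}]=0,\qquad \mathbb E\,h_t^*(Y_t)^2=1,\qquad \|\operatorname{Cov}(g_t,g_{t+j}\mid Y)\|\le b_j,$$
for constants with $\sum_{j\ge0}b_j<\infty$. The scores in use satisfy
$$\sup_{t,T}\mathbb E\,h_t(Y_t)^4<\infty,\qquad \frac1T\sum_{t=1}^T\mathbb E\{h_t(Y_t)-h_t^*(Y_t)\}^2\to0 .$$

**Condition 3.** For $c\ge0$, the laws $P_{c,T}$ satisfy
$$\log\frac{dP_{c,T}}{dP}=\frac1{\sqrt T}\sum_{t=1}^T\{c\,h_t^*(Y_t)+k_t\}-\frac{c^2+\mathbb Ek_1^2}{2}+o_P(1),$$
where $k_t$ is a fixed square-integrable function of $Y_{\le t}$ with $\mathbb E[k_t\mid Y_{<t}]=0$.

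The parameter $c$ measures the causal influence. The term $k_t$, which may be zero, changes only the response's own dynamics. The covariance bound holds for the usual scores in stable Gaussian vector autoregressions and in finite chains with positive transition probabilities. No rate is required of the learner.

**Theorem 3.** *Under Conditions 1–3, $U=D/\sqrt T+o_P(1)$, and the power of the exact rule at $P_{c,T}$ tends to $\Phi(c-z_\alpha)$. No test with limiting level $\alpha$ at $P_{0,T}$ has greater limiting power at $P_{c,T}$, even if both laws are known.*

For longer histories, consider a stationary discrete response with context law $\pi(s)=\mathbb P(W_t=s)$. Define
$$R_n=\sum_s\min\{n\pi(s),\,n^2\pi(s)^2\}.$$
This is the order of the number of repeats among $n$ independent contexts. The predictive gain of a score in context $s$ is
$$e(s)=\sum_y\operatorname{Cov}\big(h_t(y),\mathbf 1\{Y_t=y\}\mid W_t=s\big).$$
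Finally, put $\nu(k)=k-\sum_{i=1}^k1/i$.

**Theorem 4.** *Let $(X_t,Y_t)$ be stationary with $\beta$-mixing coefficients $\beta(\cdot)$ and finite-valued $Y_t$. Let $h_t(y)\in[0,1]$ be a fixed function of $y$ and the last $m$ observations, where $\gamma\le m<\ell$. Suppose that $n\ge2$ and*
$$\mu=\sum_se(s)\,\mathbb E\,\nu(N_s)>0,\qquad N_s\sim\operatorname{Bin}(n,\pi(s)).$$
*Then, for a universal constant $C$, the thinned rule has power at least*
$$1-C\sqrt{R_n\log(n/\alpha)}\big/\mu-n\beta(\ell-m).$$
*If $e\ge0$, then $\mu\ge C^{-1}\sum_se(s)\min\{n\pi(s),n^2\pi(s)^2\}$.*

### 3.3 Length of the Relevant History

Let $\mathcal P_\delta$ be the stationary first-order chains $(X_t,Y_t)$ whose transition probabilities are all at least $\delta$. Both alphabets are fixed and finite, with at least two letters. The causal effect of such a chain is
$$\theta=\max_{a,b,x,x'}\big|\mathbb P(Y_t=b\mid Y_{t-1}=a,X_{t-1}=x)-\mathbb P(Y_t=b\mid Y_{t-1}=a,X_{t-1}=x')\big|.$$
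Validity below refers to Model D with $\gamma$ lags.

**Theorem 5.** *The following hold for all $T\ge2$ and $\gamma\ge1$, with $C$ depending only on $\delta$, $\alpha$ and the alphabets.*

*(a) One valid forward permutation test has power at least $1-C(\log T)^{3/2}/(\theta\sqrt{R_T})$ at every law in $\mathcal P_\delta$ with $\theta>0$.*

*(b) Let $X$ be binary, let $p$ be a transition matrix on $\mathcal A$ with entries at least $8\delta$, and let $0<\theta\le\delta^2$. There is a law in $\mathcal P_\delta$ with effect $\theta$, whose response is the $p$-chain, at which every valid test has power at most $\alpha+C\theta\sqrt{1+R_T}$. This holds even if validity is required only for homogeneous joint chains of order $\gamma$ with transition probabilities at least $\delta$.*

*(c) At every law in $\mathcal P_\delta$, every valid test has power at most $\alpha+C\sqrt{R_T}$.*

**Corollary 1.** *Let $\gamma=\lfloor\rho\log T\rfloor$ with $\rho>0$.*

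*(a) Fix a law in $\mathcal P_\delta$ with $\theta>0$, and let $H_2=-\lim_\gamma\gamma^{-1}\log\sum_s\pi(s)^2$. If $\rho<2/H_2$, the test of Theorem 5(a) has power tending to one. If $\rho>2/H_2$, no valid test has limiting power above $\alpha$.*

*(b) In the setting of Theorem 5(b), let $\Lambda(q)$ be the logarithm of the spectral radius of the matrix $(p(y\mid a)^q)$. For $\rho<2/H_2$, the smallest effect detectable uniformly over the laws in $\mathcal P_\delta$ with this response law is*
$$T^{-\kappa/2+o(1)},\qquad \kappa=\min_{1\le q\le2}\{q+\rho\Lambda(q)\}.$$
*Moreover, $\kappa=1$ if and only if $\rho\le1/H_1$.*

The constant $1/H_1$ in Condition 1 is therefore the largest at which any valid test keeps the rate $T^{-1/2}$.

### 3.4 Conditioning on a Series with Unknown Dynamics

Let $Y_t$ be finite-valued, and let $V_t$ be any $\mathcal F_{t-1}$-measurable context with finitely many values. For example, $V_t$ may contain lags of a series $Z$ that reacts to both $X$ and $Y$. The null hypothesis is now $Y_t\mid\mathcal F_{t-1}\sim K(\cdot\mid V_t)$.

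Fix quotas $n_s\ge1$ and retain the first $n_s$ visits to each context $s$. If a quota is unmet at time $T$, do not reject. Otherwise, let $Q_t$ be the empirical law of the responses at the retained visits to $V_t$ from time $t$ onward. Apply (1) to the retained times, with $\mathcal F_{t-1}$-measurable scores in $[0,1]$ and $r=\sum_s(n_s-1)$.

**Proposition 1.** *This test is valid. Suppose also that the series are stationary and ergodic, the score and context are fixed functions of the past, and $n_s=\lceil a_sT\rceil$ with $0<a_s<\mathbb P(V_t=s)$. Then its power tends to one whenever $\sum_sa_se(s)>0$, with $e$ defined using $V_t$.*

## 4 Discussion

The results support out-of-sample evaluation and identify the permutation that must accompany it. They also give a rule for discrete lag selection. Since $H_1\le\log|\mathcal A|$, the choice $\gamma=\lfloor(1-\varepsilon)\log T/\log|\mathcal A|\rfloor$ eventually covers every fixed order and loses no local power, so the order need not be estimated. For a fair binary response, losses begin near $\log_2T$ lags and testing becomes impossible near $2\log_2T$.

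Some limitations remain. The bounds on $\theta$ in Theorem 5 differ by a factor $(\log T)^{3/2}$. In Model G, evaluating $Q_t$ requires integration over a level set of $S$, and no fast algorithm is given. Exactness requires a correct model for the response, and nonparametric continuous dynamics are not covered. No simulations are reported.

---

# Supplementary Material

## Theory Supplement

Throughout, TV denotes total variation distance and KL denotes Kullback–Leibler divergence. The constant $C$ may change from line to line.

### Proofs under the Null Hypothesis

**Proof of Theorem 1.** Iterating Definition 1 shows that, given $\mathcal F_{t-1}$, the sequence $Y_t,\ldots,Y_T$ is the $K$-chain started at $W_t$. The response path is therefore conditionally independent of $\mathcal F_{t-1}$ given $(W_1,Y_1,\ldots,Y_{t-1})$. Since $S$ is a function of that path, the independence persists when $S$ is added to the conditioning. This proves the first claim.

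The first $t-1$ Brownian segments are functions of $\mathcal G_{t-1}$ and independent randomization. Given $\mathcal G_{t-1}$ and these segments, $Y_t$ still has law $Q_t$, so segment $t$ is a stopped Brownian path.

We claim that, given the same information, the path from segment $t$ onward is a Brownian motion. This holds for the continuation after segment $T$. It passes from $t+1$ to $t$ by the strong Markov property, because a stopped Brownian path followed by an independent Brownian motion is Brownian. Thus $B$ is Brownian and $U\sim\mathcal N(0,1)$.

For rule (1), call $t$ *live* if $W_t$ occurs again among $W_{t+1},\ldots,W_T$. The remaining counts determine this, so it is a $\mathcal G_{t-1}$-measurable event. There are exactly $r$ live times, and $r$ is a function of $S$. At other times $Q_t$ is a point mass and $d_t=0$. Hoeffding's lemma gives
$$\mathbb E[\exp(\lambda D-\lambda^2r/8)\mid\mathcal G_0]\le1\qquad\text{for all }\lambda,$$
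and Chernoff's bound yields (1).

For the thinned rule, $o_j$ is $\mathcal F_{(j+1)\ell-1}$-measurable and determines $s_{j+1}$. Its law given $\mathcal F_{j\ell-1}$ is a fixed function of $s_j$. The same argument therefore applies. ∎

Theorem 2 requires completeness of the transition counts.

**Lemma 1.** *In Model D, fix $W_1=w$. A function of $S$ with mean zero under every positive kernel is identically zero.*

**Proof.** Let $M$ be the matrix indexed by the $L=|\mathcal A|^\gamma$ contexts, with a separate indeterminate for each possible transition and zeros elsewhere. We first show that $\chi(z)=\det(zI-M)$ is irreducible.

The monomials of $\det(I-M)$ correspond to collections of vertex-disjoint simple cycles, and each variable has degree at most one. In a factorization, the two factors therefore use disjoint variables and have nonzero constant terms. Their monomials multiply without cancellation, so each is itself a collection of cycles. Hence each simple cycle is a monomial of one factor.

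Two cycles sharing a vertex must belong to the same factor. Otherwise their product would be a monomial with two edges leaving that vertex. The graph is strongly connected, so all cycles belong to one factor, and the other factor is constant. Also $\det M\not\equiv0$, because cyclic rotation of words permutes the contexts along possible transitions. So $\chi$ is the homogenization of an irreducible polynomial of degree $L$, and is irreducible.

Now let $F$ have mean zero, and let $\tilde F(N)$ be $F(N)$ times the number of paths with counts $N$. Give the indeterminates positive values, with Perron root $\lambda$ and right eigenvector $u$, and take
$$K(s,s')=\frac{M(s,s')u(s')}{\lambda u(s)}.$$
A path with counts $N$ has probability $M^Nu(v)/(\lambda^Tu(w))$. Here $M^N$ is the monomial with exponents $N$, and the final context $v$ is determined by $N$. Thus
$$\sum_vp_v(M)u(v)=0,\qquad p_v(M)=\sum_{N\text{ ending at }v}\tilde F(N)M^N .$$

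The columns of $\operatorname{adj}(\lambda I-M)$ are multiples of $u$. Each entry of $p'\operatorname{adj}(zI-M)$ therefore shares a root with $\chi$ for an open set of values of $M$. The entry has degree below $L$ in $z$. If it were nonzero, irreducibility would make its resultant with $\chi$ a nonzero polynomial in $M$, which cannot vanish on an open set. Hence $p'\operatorname{adj}(zI-M)\equiv0$. Its coefficient of $z^{L-1}$ is $p'$, so $\tilde F=0$. ∎

**Proof of Theorem 2.** Sufficiency follows from Theorem 1. For necessity, fix the presample. Every deterministic feedback rule $x_t=\sigma(y_1,\ldots,y_t)$, combined with any kernel, gives a null law. By Lemma 1, for each rule the average of $\varphi$ over the response paths with a given value of $S$ is $\alpha$.

Fix $S$, a compatible prefix $y_{1:t}$, and covariates $x_{0:t-1}$. Let $A_t$ be the average of $\varphi$ over all completions of the prefix with statistic $S$, with $x_t,x_{t+1},\ldots$ generated by some rule.

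This average does not depend on the rule. Indeed, any two continuations extend to full rules that produce $x_{0:t-1}$ along the prefix and agree on all paths without that prefix. Both overall averages equal $\alpha$, so the two averages over completions agree.

We have $A_0=\alpha$ and $A_T=\varphi$. Grouping completions by their first symbol gives, for every $x_{t-1}$,
$$A_{t-1}=\sum_yQ_t(y)\,A_t(y_{1:t-1}y,\,x_{0:t-1},\,S).$$
Take $h_t(y)=A_t(Y_{1:t-1}y,X_{0:t-1},S)$ on the support of $Q_t$. Then $d_t=A_t-A_{t-1}$, and the sum telescopes. ∎

### Proofs for Local Alternatives

The main step shows that conditioning on $S$ has a vanishing effect on a typical observation. In Model G it uses the coupling of Mineka (1973).

**Lemma 2.** *Under Conditions 1 and 2, the vectors $w_t=\mathbb E[\psi_t\mid\mathcal G_{t-1}]$ are functions of the response path, and $\sum_{t\le T}\mathbb E|w_t|^2=o(T)$.*

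**Proof.** By Theorem 1, $w_t$ is the integral of $\psi$ under $Q_t$, which gives the first claim.

*Model D.* The function $\psi$ is bounded and integrates to zero under $K_0$. Pinsker's inequality and the chain rule give
$$\sum_t\mathbb E|w_t|^2\le C\,\mathbb E\sum_t\log\frac{Q_t(Y_t)}{K_0(Y_t\mid W_t)}=C\,H(S\mid W_1),$$
where $H(\cdot\mid\cdot)$ is conditional entropy.

Let $J$ be the number of distinct contexts among $W_1,\ldots,W_{T+1}$. Listing their count vectors in breadth-first order from $W_1$ determines $S$. The list consists of $a=J|\mathcal A|$ nonnegative integers with sum $T$. Therefore
$$H(S\mid W_1)\le\log(T+1)+\mathbb E\big[a\{1+\log(1+T/a)\}\big].$$

At the largest permitted $\gamma$, the Shannon–McMillan theorem gives at most $T^{1-\varepsilon/2}$ words with total probability $1-o(1)$. Their suffixes do the same for smaller $\gamma$. Hence $\mathbb EJ=o(T)$. Since $J/T\le2$, the displayed bound is $o(T)$.

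*Model G.* Put $F_n=\sum_{t=1}^nf(W_t,Y_t)$. By stationarity and the Markov property,
$$\mathbb E|w_t|^2=\epsilon(T-t+1),\qquad \epsilon(n)=\mathbb E\big|\mathbb E[\psi_1\mid W_1,F_n]\big|^2 .$$
It suffices to prove that $\epsilon(n)\to0$. The stationary chain $W$ has an everywhere positive $\gamma$-step density. It is thus irreducible and aperiodic, and hence $\beta$-mixing (Meyn and Tweedie, 2009, Chapter 13).

A coordinate of $Y_j$ enters the sum only through $\sum_{t=j}^{j+\gamma}f(W_t,Y_t)$. Let $\mathcal V$ be the span of the derivatives of this expression with respect to the coordinates of $Y_j$, over all values of $(Y_{j-\gamma},\ldots,Y_{j+\gamma})$.

Cut time into blocks of length $L$, and condition on $\mathcal S=\sigma(W_1,W_{L+1},W_{2L+1},\ldots)$. The blocks are then independent, and the free variables of each have a positive continuous density. The sum $\zeta_i$ of $f$ over block $i$ lies in a single coset of $\mathcal V$.

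For large $L$, configurations whose derivatives form a basis of $\mathcal V$ fit side by side among the free variables. At the resulting point, $\zeta_i$ is a continuously differentiable submersion into its coset. For some $\eta>0$, its conditional law therefore dominates $\eta$ times Lebesgue measure on a ball of radius $\eta$ in the coset. Fix $\eta$ so that this event has positive probability. By ergodicity, it almost surely occurs for infinitely many blocks.

Take $v\in\mathcal V$ with $|v|\le\eta$. The law of each such block sum dominates the average of some measure and its translate by $v$, where the measure has a fixed mass $a>0$. We may thus write
$$\zeta_i=\zeta_i^0+I_i\varepsilon_iv,$$
where $I_i$ is an indicator with mean $a$, and $\varepsilon_i$ is a fair $\{0,1\}$ coin independent of $(\zeta_i^0,I_i)$.

Given everything except the coins, $F_n-\zeta_1$ is a constant plus $v$ times a binomial variable whose number of trials tends to infinity. Given $\mathcal S$, the TV distance between $F_n-\zeta_1$ and its translate by $v$ therefore tends to zero. The triangle inequality extends this to every $v\in\mathcal V$.

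Let $\zeta_1'$ be a conditionally independent copy of $\zeta_1$. Since $\zeta_1-\zeta_1'\in\mathcal V$, dominated convergence shows that $(\mathcal S,Y_1,F_n)$ and $(\mathcal S,Y_1,F_n-\zeta_1+\zeta_1')$ have TV distance tending to zero. In the second triple, the last two entries are independent given $\mathcal S$. It follows that
$$\mathbb E[\psi_1\mid\mathcal S,F_n]\to\mathbb E[\psi_1\mid\mathcal S]\quad\text{in }L^2,$$
first for bounded $\psi$ and then by truncation. Jensen's inequality now gives
$$\limsup_n\epsilon(n)\le\mathbb E\big|\mathbb E[\psi_1\mid W_1,W_{L+1}]\big|^2 .$$
By $\beta$-mixing and the same truncation, the right side tends to $\mathbb E|\mathbb E[\psi_1\mid W_1]|^2=0$ as $L\to\infty$. ∎

**Proof of Theorem 3.** We work under $P$ and write
$$d_t=h_t^*(Y_t)-g_t'w_t+\Delta_t,\qquad \Delta_t=(h_t-h_t^*)(Y_t)-Q_t(h_t-h_t^*).$$
By Theorem 1 the $\Delta_t$ are martingale differences. Condition 2 gives $\mathbb E(\sum_t\Delta_t)^2=\sum_t\mathbb E\Delta_t^2=o(T)$.

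The conditional independence in the proof of Theorem 1 gives $\mathbb E[g_t\mid Y]=\mathbb E[g_t\mid Y_{<t}]=0$. Conditioning on $Y$ and using Lemma 2,
$$\mathbb E\Big(\sum_tg_t'w_t\Big)^2\le\sum_{t,u}b_{|t-u|}\,\mathbb E|w_t||w_u|\le2\Big(\sum_jb_j\Big)\sum_t\mathbb E|w_t|^2=o(T).$$
Similarly, $\sum_t\mathbb E(g_t'w_t)^2=o(T)$. With the ergodic theorem, these bounds give
$$D=\sum_th_t^*(Y_t)+o_P(\sqrt T),\qquad \frac1T\sum_td_t^2=1+o_P(1).$$

Let $\tau_t$ be the duration of segment $t$. The variables $\tau_t-d_t^2$ are martingale differences with bounded second moments, so $\sum_t\tau_t=T+o_P(T)$. Since $B$ is Brownian and $D=B(\sum_t\tau_t)$, we obtain $U=D/\sqrt T+o_P(1)$.

The stationary martingale differences $h_t^*(Y_t)$ and $k_t$ are uncorrelated, again because $\mathbb E[g_t\mid Y]=0$. The martingale central limit theorem and Le Cam's third lemma give $U\Rightarrow\mathcal N(c,1)$ under $P_{c,T}$.

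Finally, $\log(dP_{c,T}/dP_{0,T})=cU-c^2/2+o_P(1)$. By contiguity and the Neyman–Pearson lemma, $\Phi(c-z_\alpha)$ is the largest limiting power. ∎

### Proofs for Long Histories

The forward law differs from sampling without replacement because the transitions must join into one walk. The next lemma bounds the cost of this constraint.

**Lemma 3.** *Let $s_1,\ldots,s_{n+1}$ be i.i.d. on a finite set, and let $N_s=\#\{j\le n:s_j=s\}$. Let $\mathcal E$ count the orderings of the $n$ labelled transitions $s_j\to s_{j+1}$ that form a walk from $s_1$. Then $\mathbb E[\prod_sN_s!/\mathcal E]\le n^2$.*

**Proof.** Condition on $s_1$, $s_{n+1}$ and the multiset $\{s_2,\ldots,s_n\}$. Represent the multiset by $n-1$ labelled tokens in uniformly random order. Add a token $0$ that stands for $s_1$ as a source and $s_{n+1}$ as a target. The order is then a uniform $n$-cycle $\sigma$, and transition $i$ runs from token $i$ to token $\sigma(i)$.

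Let $G$ be the group of token permutations that fix $0$ and preserve values. If $g\in G$ and $g\sigma$ is an $n$-cycle, the transitions $0,g\sigma(0),(g\sigma)^2(0),\ldots$ form a walk. Distinct $g$ give distinct orderings. So $\mathcal E\ge a(\sigma)$, the number of $n$-cycles in the coset $G\sigma$.

The sum of $1/a(\sigma)$ over all $n$-cycles is at most the number of cosets, $n!/|G|$. There are $(n-1)!$ such cycles, so $\mathbb E[|G|/\mathcal E]\le n$. Finally, $\prod_sN_s!=N_{s_1}|G|\le n|G|$. ∎

**Proof of Theorem 4.** The test uses only the windows $[j\ell-m,j\ell]$, $j\le n+1$. Their joint law is within $n\beta(\ell-m)$ in TV of the product of its marginals (Yu, 1994). We work under that product law.

The expected number of indices $j\le n$ whose state is shared by another such index is at most
$$n\sum_s\pi(s)\min\{1,n\pi(s)\}=R_n .$$
In particular, $\mathbb Er\le R_n$.

*Removing the walk constraint.* Let $Q_j^0$ be the empirical law of the outputs at visits $i\ge j$ to the state $s_j$. Let $D^0$ be the statistic computed with $Q_j^0$.

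Under the product law, the distribution of $o_j$ given $s_1$ and the earlier outputs depends only on $s_j$. So $Q_j$ is its true conditional law when the counts are also given. Multiplying the probabilities, with $N(s,o)$ the state–output counts, gives
$$\prod_jQ_j(o_j)=\frac{\prod_{s,o}N(s,o)!}{\mathcal E},\qquad \prod_jQ_j^0(o_j)=\frac{\prod_{s,o}N(s,o)!}{\prod_sN_s!}.$$
Lemma 3 and Jensen's inequality yield $\sum_j\mathbb E\,\mathrm{KL}(Q_j\|Q_j^0)\le2\log n$. The two laws coincide except at the $r$ live indices. Pinsker's and the Cauchy–Schwarz inequalities then give
$$\mathbb E|D-D^0|\le\mathbb E\sum_j\mathrm{TV}(Q_j,Q_j^0)\le\sqrt{R_n\log n}. \tag{2}$$

*Moments of $D^0$.* Given the states, the score–response pairs are independent. A state $s$ with $k$ visits, carrying the pairs $(h_i,y_i)$ in time order, contributes
$$\sum_{i<i'}\frac{h_i(y_i)-h_i(y_{i'})}{k-i+1}.$$
Its conditional mean is $e(s)\nu(k)$, so $\mathbb ED^0=\mu$.

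Changing pair $i$ changes this contribution by at most $2+\log\{k/(k-i+1)\}$. The squares of these bounds sum to at most $10k$, and the contribution is zero when $k=1$. By the Efron–Stein inequality, the expected conditional variance of $D^0$ is at most $CR_n$.

Deleting $s_j$ changes $\sum_se(s)\nu(N_s)$ by at most one, and leaves it unchanged unless $s_j$ is shared. Efron–Stein bounds the variance of this sum by $R_n$. Thus $\operatorname{Var}D^0\le CR_n$, and (2) gives $\mathbb E|D-\mu|\le C\sqrt{R_n\log n}$.

*Conclusion.* Failure to reject implies $|D-\mu|+\sqrt{r\log(1/\alpha)/2}\ge\mu$. Markov's inequality proves the power bound. The last claim follows from $\nu(k)\ge k/4$ for $k\ge2$ and
$$\mathbb E[N_s;\,N_s\ge2]=n\pi(s)\{1-(1-\pi(s))^{n-1}\}\ge n\pi(s)\{1-\exp(-n\pi(s)/2)\}.\qquad ∎$$

The lower bounds need control of repeats, including those caused by overlapping words. Call a context $s$ *rare* if $T\pi(s)\le1$, and let $L_t$ count the occurrences of $W_t$ among $W_1,\ldots,W_{t-1}$.

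**Lemma 4.** *Every law in $\mathcal P_\delta$ satisfies $\sum_{t\le T+1}\mathbb E[L_t^2;\,W_t\text{ rare}]\le C(R_T+\sqrt{R_T})$.*

**Proof.** Every stationary state probability is at least $\delta$. Given the past, a future event therefore has probability at most $\delta^{-1}$ times its stationary probability. Also, the law $\pi_j$ of response words of length $j$ satisfies $\max\pi_j\le(1-\delta)^j$.

After a visit to $s$, a return at distance $j\ge\gamma$ has conditional probability at most $\pi(s)/\delta$. At distance $j<\gamma$, its conditional probability is at most
$$q_j(s)=\delta^{-1}\,\mathbf 1\{s\text{ has period }j\}\,\pi_j(\text{last $j$ symbols of }s).$$
The conditional expected number of later visits is thus at most $a(s)=T\pi(s)/\delta+\sum_{j<\gamma}q_j(s)$. For rare $s$, we have $a(s)\le C$.

A word of period $j$ is determined by its last $j$ symbols, so $\sum_sq_j(s)^2\le\delta^{-2}(1-\delta)^j$. By Cauchy–Schwarz,
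$$\sum_{s\text{ rare}}T\pi(s)a(s)\le C(R_T+\sqrt{R_T}).$$
If $N_s$ counts the visits up to time $T+1$, successive conditioning gives $\mathbb E\binom{N_s}{i}\le(T+1)\pi(s)a(s)^{i-1}$. The identity $\sum_{k<N}k^2=\binom N2+2\binom N3$ completes the proof. ∎

**Proof of Theorem 5.** *(a)* Take $\ell=\gamma+\lceil2\delta^{-1}\log T\rceil$. If $T<4\ell$, do not reject. Otherwise apply the thinned rule, with a Bonferroni correction, to the finitely many scores
$$h_t(y)=\mathbf 1\{Y_{t-1}=a,\ X_{t-1}=x,\ y=b\}.$$
This test is valid by Theorem 1.

The claim is vacuous unless $R_T\ge C^2\log^3T$, so assume this with $C$ large. Since $R_T\le T^2(1-\delta)^\gamma$, we have $\gamma\le2\delta^{-1}\log T$ and $\ell=O(\log T)$. Since $R_T\le T$, we also have $T\ge4\ell$. Hence $n\ge T/(2\ell)$ and $R_n\ge R_T/(4\ell^2)$. Doeblin's bound $\beta(k)\le(1-\delta)^k$ gives $n\beta(\ell-\gamma)\le1/T$.

Choose $a,b$ attaining $\theta$. Let $x$ maximize, and $x'$ minimize, $k(\cdot)=\mathbb P(Y_t=b\mid Y_{t-1}=a,X_{t-1}=\cdot)$. Given $W_t=s$, every value of $X_{t-1}$ has probability at least $\delta$. So for $s$ ending in $a$,
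$$e(s)=\mathbb P(x\mid s)\sum_{x''}\mathbb P(x''\mid s)\{k(x)-k(x'')\}\ge\delta^2\theta,$$
and $e(s)=0$ otherwise.

Changing the last symbol of a context to $a$ multiplies its probability by at least $\delta$. The contexts ending in $a$ therefore contribute at least $\delta^2R_n/|\mathcal A|$ to $R_n$. Thus $\mu\ge\theta R_n/C$, and Theorem 4 proves the claim. The term $1/T$ is absorbed because $\theta\sqrt{R_T}\le\sqrt T$.

*(b)* Code $X$ as $\pm1$ and put $\eta=\sqrt{\theta/2}\le\delta$. For two distinct symbols $b,b'$, let $v(y)=\mathbf 1\{y=b\}-\mathbf 1\{y=b'\}$. Write $p(y)$ for $p(y\mid Y_{t-1})$. Under the alternative, the pair $(X_{t-1},Y_t)$ has conditional law
$$q(x,y)=\tfrac12\{p(y)+\eta^2xv(y)\}$$
given $Y_{<t}$ and $X_{<t-1}$. The stationary version belongs to $\mathcal P_\delta$, has effect $\theta$, and has the $p$-chain as its response.

To construct null laws, give the rare contexts independent fair signs $\xi(s)$, and put $\xi(s)=0$ for the others. Draw the observations preceding $X_0$ as under the alternative. Given $\xi$, let $(X_{t-1},Y_t)$ have conditional law
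$$\tfrac12\{1+\eta\xi(W_t)x\}\{p(y)+\eta\xi(W_t)v(y)\}. \tag{3}$$
For every $\xi$, this is a homogeneous chain of order $\gamma$ with transition probabilities at least $\delta$, and it satisfies $\mathcal H_0$. We bound the KL divergence from the alternative to the mixture over $\xi$, using the steps $t\le T+1$.

At a context that is not rare, (3) equals $p(y)/2$, and the conditional divergence is at most $C\eta^4$. The expected number of such steps is at most $2R_T$.

At a rare context, (3) equals $q\,\{1+\eta\xi(W_t)u\}$, where
$$u=\frac{xp(y)+v(y)}{p(y)+\eta^2xv(y)},\qquad \sum_{x,y}q\,u=0,\qquad \eta|u|\le\tfrac12 .$$
The likelihood factorizes over contexts. So the posterior mean $\bar\xi$ of $\xi(W_t)$ is $\tanh\{\sum\operatorname{artanh}(\eta u)\}$, with the sum over the earlier visits to $W_t$. This gives $|\bar\xi|\le C\eta L_t$.

The conditional law under the mixture is $q(1+\eta\bar\xi u)$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$, the conditional divergence is at most $C\eta^4L_t^2$.

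By the chain rule and Lemma 4, the total divergence is at most $C\theta^2(1+R_T)$. The test rejects with probability at most $\alpha$ under the mixture, and Pinsker's inequality proves (b).

*(c)* We may assume that $R_T<1$, so that every context is rare. By Lemma 4, the probability of any repeated context is at most $C\sqrt{R_T}$. If a data set has no repeated context, the point mass on it satisfies $\mathcal H_0$, with $K(\cdot\mid W_t)$ concentrated on $Y_t$. Every valid test therefore has $\varphi\le\alpha$ on that data set. ∎

**Proof of Corollary 1.** *(a)* The first observation in the proof of Lemma 4 shows that $\delta^{-2}\sum\pi_j^2$ is submultiplicative in $j$, so $H_2$ exists. Put
$$x=T^2\sum_s\pi(s)^2=T^{2-\rho H_2+o(1)} .$$
Since $T\pi(s)\le\sqrt x$, we have $\min(x,\sqrt x)\le R_T\le x$. Apply Theorem 5(a) and (c).

*(b)* By the Perron–Frobenius theorem, $Z_q=\sum_s\pi(s)^q=\exp\{\gamma\Lambda(q)+O(1)\}$. The function $\Lambda$ is smooth and convex, with $\Lambda(1)=0$, $\Lambda'(1)=-H_1$ and $\Lambda(2)=-H_2$.

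Let $q$ minimize $F(q)=q+\rho\Lambda(q)$ on $[1,2]$, and let $\mathbb E_q$ denote expectation under $\pi^q/Z_q$. Then
$$R_T=T^qZ_q\,\mathbb E_q\min\{(T\pi(s))^{1-q},(T\pi(s))^{2-q}\}.$$
The minimum is at most one. Chernoff's bound shows that $\log(T\pi(s))/\log T\to F'(q)$ in probability under this law.

We have $F'(q)=0$ at an interior minimizer, $F'(1)\ge0$ if $q=1$, and $F'(2)\le0$ if $q=2$. In each case the minimum is $T^{-o(1)}$ with probability tending to one. Hence $R_T=T^{\kappa+o(1)}$.

Monotonicity of $\ell_q$ norms gives $\Lambda(q)/q\ge\Lambda(2)/2$ on $[1,2]$, so $\kappa>0$ when $\rho<2/H_2$. Theorem 5(a) and (b) now give the stated exponent. By convexity, $\kappa=F(1)=1$ exactly when $F'(1)=1-\rho H_1\ge0$. ∎

**Proof of Proposition 1.** Extend the experiment beyond time $T$ by artificial visits, with responses drawn from $K$ and zero scores, until every quota is met. Arrange the retained responses in one row for each context.

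Given $\mathcal F_{t-1}$, the unused entries are independent, and those in row $s$ have law $K(\cdot\mid s)$. This follows by backward induction on $t$, because $V_t$ is known at time $t-1$ and the next response has law $K(\cdot\mid V_t)$.

Conditioning also on the multiset of each row puts its unused entries in uniformly random order. Thus $Y_t$ has conditional law $Q_t$ at each retained time, and the proof of (1) applies to the extended experiment. The actual test rejects only when the extended test does, so it is valid.

For the power claim, the ergodic theorem shows that the quotas are eventually met. It also shows that the averages of $h_t(Y_t)$, $h_t(y)$ and $\mathbf 1\{Y_t=y\}$ over the first $i$ visits to $s$ converge to their conditional means. For each $\varepsilon>0$, the law $Q_t$ therefore converges to $\mathbb P(Y_t\in\cdot\mid V_t=s)$ uniformly over all but the last $\varepsilon n_s$ retained visits. Hence $D/T\to\sum_sa_se(s)>0$, while the threshold in (1) is $O(\sqrt T)$. ∎
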